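# A Short Proof of Instance-Wise Optimality for Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille, Faury and Calauzènes (2021) showed that their algorithm OFULog has regret $\tilde{\mathcal O}(d\sqrt{T/\kappa_\star})$, plus a transitory term governed by the number of detrimental arms it plays. We give a short, self-contained proof of this theorem for the same algorithm, regularization and confidence radius. One scalar inequality, read off from the odds ratio of two arms, replaces the Taylor expansion of the regret, the self-concordance lemmas, the self-bounding step and the case analysis of the remainder. The confidence set is validated by a single Gaussian integral. We also give a short proof of the accompanying local lower bound, and reduce the bound on the transitory term for the unit ball from $d^3$ to $d^2$.

## 1 INTRODUCTION

**Motivation.** The logistic bandit is the basic model for studying how a non-linear reward affects exploration. Early regret bounds grew with the inverse of the smallest slope of the reward function (Filippi et al., 2010). Faury et al. (2020) moved this factor to a lower-order term. Abeille, Faury and Calauzènes (2021), henceforth AFC, then showed that the leading term is $d\sqrt{T/\kappa_\star}$, where $1/\kappa_\star$ is the slope at the best arm.

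**Recent Work.** The argument of AFC has become the standard route to this rate, and is still in use (e.g. He et al., 2026). It expands the regret around the arms played, bounds their slopes in terms of the regret itself, and solves the resulting quadratic inequality. The remainder of the expansion needs a separate analysis, with cases for the convex and concave parts of the logistic function.

**Contributions.** We **(1)** bound the regret of a single round directly in terms of $\kappa_\star$, so that the general upper bound of AFC follows by summation. We **(2)** prove the required concentration from scratch, without a self-normalized tail inequality. Together these give a complete proof of their main theorem. We also **(3)** prove their lower bound by one integration by parts, and **(4)** shorten and sharpen their count of detrimental arms.

## 2 PRELIMINARIES

**Notations.** We write $\|x\|_A^2=x^\top Ax$, and use $\vee$ and $\wedge$ for maximum and minimum. As in the proofs of AFC, $\lesssim$ hides factors polynomial in $1+S$, $\log T$ and $\log(1/\delta)$.

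### 2.1 Setting

Let $\mu(z)=1/(1+e^{-z})$, so that $\dot\mu=\mu(1-\mu)$. The arm-set $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$. The unknown parameter $\theta_\star$ lies in $\Theta=\{\theta:\|\theta\|\le S\}$, with $S$ known. In round $t$ the learner picks $x_t\in\mathcal X$ and observes $r_{t+1}\sim\mathrm{Bernoulli}(\mu(x_t^\top\theta_\star))$. The history up to and including $x_t$ is $\mathcal F_t$.

Let $x_\star$ maximize $x^\top\theta_\star$ over $\mathcal X$, and put
$$p_\star=\mu(x_\star^\top\theta_\star),\quad p_t=\mu(x_t^\top\theta_\star),\quad v_t=\dot\mu(x_t^\top\theta_\star),\quad \Delta_t=(x_\star-x_t)^\top\theta_\star,\quad \varepsilon_t=r_{t+1}-p_t.$$
The regret and the two problem-dependent constants are
$$\mathrm{Regret}_{\theta_\star}(T)=\sum_{t=1}^T(p_\star-p_t),\qquad \kappa_\star=\frac1{\dot\mu(x_\star^\top\theta_\star)},\qquad \kappa_{\mathcal X}=\max_{x\in\mathcal X}\frac1{\dot\mu(x^\top\theta_\star)}.$$
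We write $\kappa_\star(\theta)$ when the parameter is $\theta$.

### 2.2 Related Work

**Upper Bounds.** Later papers obtain the rate $d\sqrt{T/\kappa_\star}$ for other algorithms. They gain cheaper updates (Faury et al., 2022; Zhang et al., 2025), a better dependence on $S$ (Lee et al., 2024a,b), or infinite-dimensional arms (Akhavan et al., 2025). All of them rely on self-concordance. Lee et al. (2024a) also retain an arm-set-dependent transitory term. Bakhtiari et al. (2025) take a different route, through the triangular discrimination and a localized eluder dimension. Their stated bound scales with the optimal mean cost rather than its variance, and has an additive term exponential in $S$.

**Confidence Sets.** AFC use the Bernstein-type inequality of Faury et al. (2020), whose proof mixes over truncated Gaussians. They extend it to a varying regularizer by a stopping-time argument modelled on one of Russac et al. (2019), which Wu (2026) has shown to be invalid. Our mixing density is fixed, so this issue does not arise. Mixing likelihood ratios is a classical method, recently developed for these models by Lee et al. (2024b), Kirschner et al. (2025) and Clerico et al. (2025). Our estimate of the mixture is essentially that of Kakade and Ng (2004). What we add is that it yields the exact radius used by OFULog.

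**Lower Bounds.** AFC average two-point tests over a hypercube. Kim et al. (2026) follow the same scheme with alternatives of constant norm. We use the van Trees argument instead (see Gill and Levit, 1995). It was applied to regret by Keskin and Zeevi (2014), and to linear bandits by Güçlü and Bose (2024). Bounding information by regret on the sphere goes back to Rusmevichientong and Tsitsiklis (2010).

### 2.3 Outline

Section 3 recalls OFULog, Section 4 states the results, and Section 5 explains the simplification. **Appendices A, B and C.1 contain the entire proof of the main theorem.** The remaining appendices prove the complementary results.

## 3 ALGORITHM

### 3.1 Confidence Set

Fix $\delta\in(0,1]$. For $t\ge2$ let $\lambda_t=d\log t$ and
$$g_t(\theta)=\sum_{s<t}\mu(x_s^\top\theta)x_s+\lambda_t\theta,\qquad H_t(\theta)=\sum_{s<t}\dot\mu(x_s^\top\theta)x_sx_s^\top+\lambda_tI.$$
The regularized maximum-likelihood estimator $\hat\theta_t$ is the solution of $g_t(\hat\theta_t)=\sum_{s<t}r_{s+1}x_s$. The confidence set of AFC is
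$$\mathcal C_t=\Big\{\theta\in\Theta:\ \|g_t(\theta)-g_t(\hat\theta_t)\|_{H_t(\theta)^{-1}}\le\gamma_t\Big\},$$
$$\gamma_t=\sqrt{\lambda_t}\Big(S+\frac12\Big)+\frac d{\sqrt{\lambda_t}}\log\Big(\frac4\delta\Big(1+\frac t{16d\lambda_t}\Big)\Big).$$

Let $t_0=6$ if $d\ge2$, and $t_0=10^5$ if $d=1$. This constant appears only in the analysis, where each earlier round is charged a regret of one.

**Proposition 1.** *The event $E=\{\theta_\star\in\mathcal C_t\text{ for all }t\ge t_0\}$ has probability at least $1-\delta$.*

The proof is in Appendix B.

### 3.2 Algorithm

In round $t$, OFULog computes
$$(x_t,\theta_t)\in\operatorname*{arg\,max}_{x\in\mathcal X,\ \theta\in\mathcal C_t}x^\top\theta$$
and plays $x_t$. If $t=1$ or $\mathcal C_t$ is empty, it may play any arm.

## 4 MAIN RESULTS

**General Regret Upper-Bound.** The *detrimental arms* of AFC are
$$\mathcal X_-=\begin{cases}\{x\in\mathcal X: x^\top\theta_\star\le-1\}&\text{if }x_\star^\top\theta_\star>0,\\ \{x\in\mathcal X:\dot\mu(x^\top\theta_\star)\le1/(2\kappa_\star)\}&\text{otherwise.}\end{cases}$$
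For $T<t_0$ the regret is below $t_0$. For $T\ge t_0$ define
$$\gamma=\max_{t_0\le t\le T}\gamma_t,\qquad B=8(1+2S)^2\gamma^2d\log T,\qquad N_T=\#\{t_0\le t\le T:\ p_t<p_\star/4\}.$$
Here $\gamma\le\sqrt d\,[(S+\frac32)\sqrt{\log T}+\log\frac1\delta]$, so $B\lesssim d^2$.

**Theorem 1 (General Regret Upper-Bound).** *On $E$, for every $T\ge t_0$, OFULog satisfies $\mathrm{Regret}_{\theta_\star}(T)\le R^{\rm perm}(T)+R^{\rm trans}(T)$, where*
$$R^{\rm perm}(T)=\sqrt{\frac{BT}{\kappa_\star}},\qquad R^{\rm trans}(T)=t_0+\Big[\frac{\kappa_{\mathcal X}B}2\wedge\big(2B+p_\star N_T\big)\Big].$$
*Every round counted by $N_T$ plays a detrimental arm. Hence, with probability at least $1-\delta$,*
$$\mathrm{Regret}_{\theta_\star}(T)\lesssim d\sqrt{\frac T{\kappa_\star}}+\Big[\kappa_{\mathcal X}d^2\wedge\Big(d^2+p_\star\sum_{t=1}^T\mathbf 1\{x_t\in\mathcal X_-\}\Big)\Big].$$

The last display is Theorem 1 of AFC, in the stronger form given in their appendix. The powers of $S$ and $\gamma$ in $B$ are the same as in their proof. The coefficient of the count is $p_\star$, where their proof has $Sp_\star$. See Appendix C.1.

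**Optimality of the Long-Term Regret.**

**Theorem 2 (Local Lower-Bound).** *Let $d\ge2$, let $\mathcal X$ be the unit sphere, and let $\theta_\star\in\mathbb R^d$. For $T\ge d^2\kappa_\star$ put $\epsilon_T=\frac16(d^2\kappa_\star/T)^{1/4}$. Every policy satisfies*
$$\sup_{\|\theta-\theta_\star\|\le\epsilon_T}\mathbb E[\mathrm{Regret}_\theta(T)]\ge\frac{d\sqrt{T/\kappa_\star}}{14000\,(1+\|\theta_\star\|)},$$
*and $\frac56\kappa_\star\le\kappa_\star(\theta)\le\frac65\kappa_\star$ throughout this neighborhood.*

The proof in AFC assumes $\|\theta_\star\|\ge1$ and likewise has a factor $1/\|\theta_\star\|$ inside its $\Omega(\cdot)$. This factor is logarithmic, since $\|\theta_\star\|\le\log\kappa_\star$. The condition $d\ge2$ is implicit there: when $d=1$ and $|\theta_\star|>\epsilon_T$, one arm is optimal on the whole neighborhood. See Appendix D.

**Transitory Regret.**

**Proposition 2.** *On $E$:*

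1. *$R^{\rm trans}(T)\lesssim d^2+dK$ if $|\mathcal X_-|\le K$;*
2. *$R^{\rm trans}(T)\lesssim d^2$ if $\mathcal X$ is the unit ball.*

See Appendix C.2.

**Unit Ball Case.** On the unit ball $\kappa_\star=\kappa_{\mathcal X}$, so Theorem 1 and Proposition 2 give the following.

**Theorem 3.** *If $\mathcal X$ is the unit ball, then with probability at least $1-\delta$ the regret of OFULog is $\lesssim d\sqrt{T/\kappa_{\mathcal X}}+d^2$.*

AFC state this bound, but the proposition from which they derive it gives $d^3$ for the second term. Proposition 2 supplies the stated $d^2$.

## 5 HIGH LEVEL IDEAS

### 5.1 Key Arguments behind Theorem 1

Optimism and the usual determinant argument give the budget
$$\sum_tv_t\Delta_t^2\le B.$$
The difficulty is that the budget involves the slope $v_t$ at the played arm, while the theorem involves the slope $1/\kappa_\star$ at the best arm. Expanding the regret around the played arm produces $\sum_tv_t$, which must then be compared with $T/\kappa_\star$.

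We approximate the chord of $\mu$ by the *geometric mean* of the two slopes instead. The odds ratio gives
$$p_\star-p_t\le\sqrt{\frac{v_t\Delta_t^2}{\kappa_\star}}+\frac{p_\star}{2p_t}\,v_t\Delta_t^2.\tag{1}$$
Both terms are functions of the budgeted quantity, and $\kappa_\star$ is already in place. The first term sums to at most $\sqrt{BT/\kappa_\star}$. In the second, the ratio $p_\star/p_t$ is at most $\kappa_{\mathcal X}$ for every arm, and at most $4$ outside $\mathcal X_-$. These two bounds on one ratio are the two branches of the minimum in Theorem 1.

| Step in AFC | Here |
|---|---|
| Self-concordance lemmas and integrated Hessians | Lower bound of Lemma 1 |
| Second-order expansion of the regret | Inequality (1) |
| Expansion of $\sum_tv_t$, then a quadratic inequality in the regret | Not needed |
| Four separate estimates of the remainder | One threshold on $p_\star/p_t$ |
| Self-normalized Bernstein inequality and its time-varying extension | One untruncated Gaussian integral |

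### 5.2 Key Arguments behind Theorem 2

Let $\theta$ vary on a sphere centered at the origin. The optimal arm is normal to this sphere, so it carries no Fisher information about the position of $\theta$. More generally, the information an arm carries is at most a multiple of its regret. If the total regret is $G$, the van Trees argument therefore forces a squared estimation error of order $d^2/G$, once the data dominate the prior. This error is paid in every round at slope $1/\kappa_\star$. Thus $G$ is at least of order $Td^2/(\kappa_\star G)$.

## 6 CONCLUSION

The instance-wise regret bound for OFULog follows from the usual budget on squared gaps and one inequality for the logistic function. That inequality uses the odds ratio, so the proof is specific to the logistic link. We have not tried to improve the dependence on $S$, and we do not treat the convex relaxation of OFULog.

## ORGANIZATION OF THE APPENDIX

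Appendix A proves the scalar inequality, B the coverage of the confidence set, C the upper bounds, and D the lower bound. Beyond calculus and linear algebra, we cite only the inequality of Ville (1939): a nonnegative martingale with $W_1=1$ satisfies $\mathbb P(\sup_tW_t>1/\delta)\le\delta$.

## A NOTATIONS AND FIRST INEQUALITIES

From now on $H_t=H_t(\theta_\star)=\sum_{s<t}v_sx_sx_s^\top+\lambda_tI$.

**Lemma 1.** *Let $z'=z+\Delta$ with $\Delta\ge0$. Put $p=\mu(z)$, $p'=\mu(z')$, $v=\dot\mu(z)$ and $v'=\dot\mu(z')$. Then*
$$\frac{(v\vee v')\,\Delta}{1+\Delta}\ \le\ p'-p\ \le\ \sqrt{vv'}\,\Delta+\frac{p'}{2p}\,v\Delta^2.$$

*Proof.* Let $m=p'(1-p)$. The odds ratio is $e^\Delta$, which means that $p(1-p')=me^{-\Delta}$. The difference and the product of these two equations give
$$p'-p=m(1-e^{-\Delta}),\qquad\sqrt{vv'}=me^{-\Delta/2}.$$
Three uses of $e^y\ge1+y$ give
$$\frac\Delta{1+\Delta}\le1-e^{-\Delta}\le\Delta\le\Delta\Big(e^{-\Delta/2}+\frac\Delta2\Big).$$
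Multiply by $m$. Use $m\ge v\vee v'$ on the left and $m=(p'/p)v$ on the right. ∎

The upper bound is (1). The lower bound is known: Faury et al. (2020, Lemma 9) derive it from self-concordance.

## B CONFIDENCE SETS

*Proof of Proposition 1.* Let $M_t=\sum_{s<t}\varepsilon_sx_s$. Then $g_t(\hat\theta_t)-g_t(\theta_\star)=M_t-\lambda_t\theta_\star$, and $\|\lambda_t\theta_\star\|_{H_t^{-1}}\le S\sqrt{\lambda_t}$. With $\ell=\log t$ and $u=t/(4d^2\ell)$, it therefore suffices to show that
$$\sqrt{\lambda_t}\,\|M_t\|_{H_t^{-1}}\le d\Big[\frac\ell2+\log(4+u)+\log\frac1\delta\Big]\qquad\text{for all }t\ge t_0.\tag{2}$$

*The mixture.* Define
$$\psi_s(y)=\log\mathbb E[e^{y\varepsilon_s}\mid\mathcal F_s],\qquad f_t(\xi)=\xi^\top M_t-\sum_{s<t}\psi_s(x_s^\top\xi)-d\|\xi\|^2.$$
For each $\xi$, the process $e^{f_t(\xi)}$ is a martingale. So is $W_t=(d/\pi)^{d/2}\int_{\mathbb R^d}e^{f_t}$, and $W_1=1$. By Ville's inequality, with probability at least $1-\delta$ we have $W_t\le1/\delta$ for all $t$. We work on this event.

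Since $\psi_s''(y)=\dot\mu(x_s^\top\theta_\star+y)\le\frac14$, we have $-\nabla^2f_t\preceq A:=2dI+\frac14\sum_{s<t}x_sx_s^\top$. Hence for every $\xi$,
$$W_t\ge\Big(\frac d\pi\Big)^{d/2}\int e^{f_t(\xi)+\nabla f_t(\xi)^\top w-\|w\|_A^2/2}\,dw\ge e^{f_t(\xi)}\det\Big(\frac A{2d}\Big)^{-1/2},$$
because the linear term can only increase the Gaussian integral. By AM–GM, $\det(A/2d)\le(1+t/(8d^2))^d=(1+u\ell/2)^d$. Thus
$$f_t(\xi)\le L:=\frac d2\log\Big(1+\frac{u\ell}2\Big)+\log\frac1\delta\qquad\text{for all }\xi.\tag{3}$$

*The norm.* Take $(a,c)=(\frac12,0.6)$ if $d\ge2$, and $(a,c)=(1,0.72)$ if $d=1$. For $|y|\le a$ we have $e^y\le1+y+cy^2$. Since $|\varepsilon_s|\le1$, it follows that $\psi_s(y)\le cv_sy^2$ for such $y$. Also $d\le c\lambda_t$ for $t\ge6$. So (3) gives
$$\xi^\top M_t\le c\|\xi\|_{H_t}^2+L\qquad\text{whenever }\|\xi\|\le a.$$
This ball contains the ellipsoid $\|\xi\|_{H_t}\le a\sqrt{\lambda_t}$. Maximizing $\xi^\top M_t$ over the ellipsoid yields
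$$\sqrt{\lambda_t}\,\|M_t\|_{H_t^{-1}}\le ac\,d\ell+L/a.$$

If $d\ge2$, the right side equals $0.3\,d\ell+d\log(1+u\ell/2)+2\log\frac1\delta$. Since $e^{\ell/5}\ge e\ell/5\ge\ell/2$, we have $\log(1+u\ell/2)\le0.2\,\ell+\log(1+u)$, and (2) follows.

If $d=1$, then $1+u\ell/2\le t/4$, so the right side is at most $\frac\ell2+\log(t^{0.72}/2)+\log\frac1\delta$. For $t\ge10^5$ we have $2\ell\le t^{0.28}$, that is, $t^{0.72}/2\le u$. Again (2) follows. ∎

## C REGRET UPPER-BOUNDS

We work on $E$, with $t_0\le t\le T$. Since $\theta_\star\in\mathcal C_t$, optimism gives $x_t^\top\theta_t\ge x_\star^\top\theta_\star$.

### C.1 Proof of Theorem 1

*The width.* Let $w=\theta_t-\theta_\star$ and $m=\|w\|_{H_t}\vee\|w\|_{H_t(\theta_t)}$. Then
$$\frac{m^2}{1+2S}\le w^\top\big(g_t(\theta_t)-g_t(\theta_\star)\big)\le2\gamma m.\tag{4}$$
For the left inequality, apply the lower bound of Lemma 1 to each summand of $g_t$, using $|x_s^\top w|\le2S$. For the right one, add and subtract $g_t(\hat\theta_t)$, then use Cauchy–Schwarz and $\theta_t,\theta_\star\in\mathcal C_t$. Hence $m\le2(1+2S)\gamma$, and by optimism
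$$\Delta_t\le x_t^\top w\le2(1+2S)\gamma\,\|x_t\|_{H_t^{-1}}.$$

*The budget.* This step is the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $b_t=v_t\|x_t\|^2_{H_t^{-1}}\le1$. From $H_{t+1}\succeq H_t+v_tx_tx_t^\top$ we get
$$b_t\le2\log(1+b_t)\le2\log\frac{\det H_{t+1}}{\det H_t}.$$
As $H_{t_0}\succeq dI$ and $H_{T+1}\preceq dT\,I$, summing gives $\sum_{t=t_0}^Tb_t\le2d\log T$. Therefore
$$\sum_{t=t_0}^Tv_t\Delta_t^2\le B.$$

*The regret.* Fix $\rho>0$. Use (1) in the rounds with $p_t\ge p_\star/\rho$, and $p_\star-p_t\le p_\star$ in the others. By Cauchy–Schwarz and the budget,
$$\mathrm{Regret}_{\theta_\star}(T)\le t_0+\sqrt{\frac{BT}{\kappa_\star}}+\frac{\rho B}2+p_\star\,\#\{t_0\le t\le T:\ p_t<p_\star/\rho\}.$$
For $\rho=\kappa_{\mathcal X}$ the count is zero, since $p_t\ge v_t\ge1/\kappa_{\mathcal X}$. For $\rho=4$ it is $N_T$.

It remains to see that $p_t<p_\star/4$ implies $x_t\in\mathcal X_-$. We have $p_t<\frac14<\mu(-1)$, so $x_t^\top\theta_\star<-1$. If $x_\star^\top\theta_\star\le0$, we also have $v_t<p_\star/4\le p_\star(1-p_\star)/2=1/(2\kappa_\star)$. ∎

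### C.2 Proof of Proposition 2

Call a round *bad* if it is counted by $N_T$. Let
$$D_{s,t}=\big(\mu(x_s^\top\theta_t)-p_s\big)\,x_s^\top(\theta_t-\theta_\star)\ge0.$$
The right inequality of (4) and the bound on $m$ give
$$\sum_{s<t}D_{s,t}\le\beta:=4(1+2S)\gamma^2\lesssim d.\tag{5}$$

*Part 1.* If $t$ is bad, then $e^{\Delta_t}\ge p_\star/p_t>4$. By optimism, each $s<t$ with $x_s=x_t$ has
$$D_{s,t}\ge(p_\star-p_t)\Delta_t\ge\tfrac34\,p_\star\log4\ge p_\star.$$
By (5), each arm is played in at most $\beta/p_\star+1$ bad rounds. Hence $p_\star N_T\le K(\beta+1)$.

*Part 2.* If $\theta_\star=0$, no round is bad. Otherwise optimism gives $x_t^\top\theta_t>0$, so $x_t=\theta_t/\|\theta_t\|$.

Join two bad rounds $s<t$ by an edge if $x_s^\top x_t\ge0$. In that case $x_s^\top\theta_t\ge0$, while $p_s<\frac14$ and $x_s^\top\theta_\star<-1$, so $D_{s,t}\ge\frac14$. By (5), each bad round has at most $4\beta$ earlier neighbors. Greedy coloring in time order thus uses at most $4\beta+1$ colors.

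Within one color, the arms have pairwise negative inner products. There are at most $d+1$ such vectors, a classical fact also used by Dong et al. (2019) and by AFC. Indeed, any $d+2$ vectors are affinely dependent. This gives $y=\sum_{i\in I}\alpha_ix_i=\sum_{j\in J}\alpha_jx_j$ with positive coefficients and disjoint nonempty $I,J$, and we would have $\|y\|^2<0$.

Therefore $N_T\le(d+1)(4\beta+1)\lesssim d^2$. ∎

## D REGRET LOWER-BOUND

*Proof of Theorem 2.* On the unit sphere, $\kappa_\star(\theta)=2+2\cosh\|\theta\|$, whose logarithm is 1-Lipschitz in $\theta$. The claim on $\kappa_\star(\theta)$ follows from $\epsilon_T\le\frac16<\log\frac65$.

*The prior.* Rotate so that $\theta_\star=\|\theta_\star\|e_1$. Put $n=d-1$, $\eta=\epsilon_T/4$, $h=\eta/\sqrt n$ and $R=\|\theta_\star\|+2\eta$. Draw $\xi\in[-h,h]^n$ from the density $q$ and define $\theta$ by
$$q(\xi)=\prod_{i=1}^n\frac1h\cos^2\frac{\pi\xi_i}{2h},\qquad\theta=\Big(\sqrt{R^2-\|\xi\|^2},\ \xi\Big).$$
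Direct integration gives $\mathbb E\|\nabla\log q\|^2=\pi^2n^2/\eta^2$.

Let $J$ be the Jacobian of $\xi\mapsto\theta$. Since $\|\theta\|=R$ and $\|\xi\|\le\eta\le R/2$,
$$J^\top\theta=0,\qquad J^\top J=I+\frac{\xi\xi^\top}{R^2-\|\xi\|^2}\preceq\frac43I.$$
In particular $\|\theta-\theta_\star\|\le2\eta+\sqrt{4/3}\,\eta\le\epsilon_T$. It suffices to bound from below the regret $G$ averaged over this prior.

Below, $p_t,v_t,\Delta_t,\varepsilon_t$ refer to the parameter $\theta$. Thus $\|Rx_t-\theta\|^2=2R\Delta_t$. The regret of round $t$ is at least $\dot\mu(R)\Delta_t$, because $\dot\mu\ge\dot\mu(R)$ on $[-R,R]$. By Lemma 1, it is also at least $v_t\Delta_t/(1+2R)$.

*Information is bounded by regret.* Given the internal randomness of the policy, each $x_t$ is a function of the past rewards. The reward sequence $r$ then has probability $P_\xi(r)=\prod_tp_t^{r_{t+1}}(1-p_t)^{1-r_{t+1}}$. Let
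$$Z=\nabla_\xi\log(qP_\xi)=\nabla\log q+\sum_{t=1}^T\varepsilon_tJ^\top x_t.$$
Given $\xi$, the terms of the sum are martingale differences. Moreover $\|J^\top x_t\|^2=\|J^\top(x_t-\theta/R)\|^2\le3\Delta_t/R$. Hence
$$\mathbb E\|Z\|^2=\frac{\pi^2n^2}{\eta^2}+\mathbb E\sum_tv_t\|J^\top x_t\|^2\le\frac{\pi^2n^2}{\eta^2}+\frac{3(1+2R)}R\,G.$$

*Integration by parts.* Let $\hat\xi_t$ be the last $n$ coordinates of $Rx_t$. Since $q$ vanishes on the boundary of the cube,
$$\sum_r\int(\hat\xi_t-\xi)^\top\nabla_\xi\big(q(\xi)P_\xi(r)\big)\,d\xi=n.$$
So $\mathbb E[(\hat\xi_t-\xi)^\top Z]=n$. As $\|\hat\xi_t-\xi\|^2\le2R\Delta_t$, Cauchy–Schwarz gives $n^2\le2R\,\mathbb E[\Delta_t]\,\mathbb E\|Z\|^2$. Multiply by $\dot\mu(R)/n^2$ and sum over $t$:
$$T\dot\mu(R)\le\frac{2\pi^2R}{\eta^2}\,G+\frac{6(1+2R)}{n^2}\,G^2.$$

Write $Q=d\sqrt{T/\kappa_\star}$ and $G=yQ$. We have $\eta^2=d^2/(576Q)$, $\dot\mu(R)\ge5/(6\kappa_\star)$, $n\ge d/2$ and $R\le\|\theta_\star\|+\frac1{12}$. Substituting,
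$$\frac56\le(1+\|\theta_\star\|)\big(1152\pi^2y+48y^2\big).$$
If $y\le1$, this gives $y\ge1/(14000(1+\|\theta_\star\|))$. If $y>1$, the same bound holds trivially. ∎
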